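# Scheduling jobs of equal length: NP-hardness by a parity argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single machine has to process $n$ jobs of common length $p$ within $T$ periods, and each job has a cost that depends on its starting period. Crama and Spieksma (1996) proved that minimizing the total cost is NP-hard, even for $p=2$ and 0–1 costs. We give a short proof of this theorem. It rests on one observation: a job that starts in an even position prevents a block of periods from being filled. The proof needs neither three-dimensional matching nor a bounded-occurrence form of satisfiability, and it uses no outside result except Cook's theorem.

The same construction shows that, for each fixed $p\ge 2$, the problem is W[2]-hard when parameterized by the number $T-np$ of idle periods.

*Keywords:* Scheduling; Computational complexity; Hitting set

## 1. Introduction

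We consider problem SEL (*Scheduling jobs of Equal Length*) of Crama and Spieksma (1996). A machine is available during periods $1,\dots,T$ and must process $n$ jobs, one at a time. A job that starts in period $t$ occupies periods $t,\dots,t+p-1$, and starting job $j$ in period $t$ costs $c_{jt}$. Writing $t_j$ for the starting period of job $j$, the problem is

$$\min\ \sum_{j=1}^n c_{j,t_j}$$

$$\text{subject to}\quad |t_i-t_j|\ge p\quad\text{for } i\ne j, \tag{1.1}$$

$$t_j\in\{1,\dots,T-p+1\}\quad\text{for } j=1,\dots,n. \tag{1.2}$$

The input lists all the costs $c_{jt}$ explicitly.

The main complexity result of Crama and Spieksma, their Theorem 2.1, is that SEL is NP-hard for $p=2$ and 0–1 costs. Section 2 contains a new proof. In Section 3, the same construction gives a conditional lower bound that complements their algorithm for instances with few idle periods. Their polyhedral results are not treated here.

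Let us compare the proof with earlier ones. Crama and Spieksma start from three-dimensional matching. They use six periods per triple, three families of element jobs and two families of dummy jobs. The shortest earlier argument known to us starts from formulas in which each variable occurs at most once with one sign and at most twice with the other. Each clause becomes a job, and each variable receives three consecutive starting periods, the middle one for its lone occurrence. As we recall it, this is the argument of Fiala et al. (2005) for systems of distant representatives. That step is very short, but a general formula must first be rewritten, by splitting each variable into copies and tying the copies together with a cycle of implications (see Tovey, 1984). Van Bevern et al. (2015, Lemma 2) build such cycles directly into their instance and attach a gadget for each clause. Le and Pfender (2014) treat the related problem of rainbow matchings in paths, using independent sets in cubic graphs and Petersen's theorem.

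These arguments all face the same obstacle. For $p=2$, a starting period conflicts with at most two other starting periods. A choice that affects many constraints is therefore broken into small pieces, which must then be kept consistent, either in the reduction itself or in the hardness proof of the source problem. The proof below removes this step. Parity acts across a block of any length, so a single block can represent a choice however many constraints it affects. One kind of block and two kinds of jobs suffice.

Several ingredients come from earlier work. Dummy jobs and a count of the jobs in each block already occur in Crama and Spieksma (1996), whose count uses our parity observation for blocks of six periods. They put the element jobs in the odd positions. We put the meaningful jobs in the even positions, where many of them waste no more room than one. The layout, with a time interval for each available choice and a job for each covering requirement, is that of the set-cover reduction for gap scheduling by Demaine et al. (2013). Finally, Heeger and Molter (2024) use hitting sets and starting times modulo $p$ to prove hardness of a different problem, on parallel machines.

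## 2. Complexity of SEL

An instance of the *hitting set* problem (see Garey and Johnson, 1979) consists of subsets $S_1,\dots,S_m$ of $\{1,\dots,r\}$ and an integer $k$ with $1\le k\le r$. The question is whether some set of at most $k$ elements meets every $S_j$.

Satisfiability of a formula in conjunctive normal form, which is NP-hard (Cook, 1971), is a special case. For a formula with $k$ variables, let the elements be the literals, and let the sets be the clauses and the $k$ pairs $\{x,\bar x\}$. The hitting sets of size at most $k$ are then exactly the satisfying assignments.

**Theorem 2.1** (Crama and Spieksma, 1996). *SEL is NP-hard when restricted to instances with $p=2$ in which every cost is $0$ or $1$.*

**Proof.** Given an instance of hitting set, let the timespan consist of $r$ consecutive *blocks*, one for each element. Each block has $2m+2$ periods, called its *positions* $1,\dots,2m+2$. Take

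$$n=(m+1)r-k$$

jobs, and note that $n\ge m$. The following starts cost $0$, and all others cost $1$:

- job $j\le m$ starts in position $2j$ of a block $v\in S_j$;
- job $j>m$ starts so that it lies within one block.

This instance can be built in polynomial time. We show that it has a schedule of cost $0$ if and only if there is a hitting set of size at most $k$.

Consider a schedule of cost $0$, so that every job lies within one block. Let $H$ be the set of blocks that contain one of the jobs $1,\dots,m$. Then $H$ meets every $S_j$. A block holds at most $m+1$ jobs, and it holds $m+1$ only if all of them start in odd positions. Hence each block in $H$ holds at most $m$ jobs. This gives $n\le (m+1)r-|H|$, that is, $|H|\le k$.

Conversely, let $H$ be a hitting set of size at most $k$, enlarged so that $|H|=k$. Reserve the starting positions $2,4,\dots,2m$ in each block of $H$, and $1,3,\dots,2m+1$ in every other block (see Fig. 1). This gives $n$ disjoint slots of length $2$, each within one block. Start each job $j\le m$ in position $2j$ of a block in $H\cap S_j$, and put the other jobs in the remaining slots. This schedule has cost $0$. □

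```
position       1   2   3   4   5   6   7   8
v not in H    [-----] [-----] [-----] [-----]
v in H         .  [-----] [-----] [-----]  .
```

Fig. 1. The slots reserved in block $v$, for $m=3$.

All numbers in the construction are polynomially bounded, so SEL is strongly NP-hard.

Crama and Spieksma also remark that hardness persists for jobs of lengths $1$ and $2$ whose total length equals $T$. This follows here as well: since $T=2n+2k$, it suffices to add $2k$ jobs of length $1$ that cost $0$ in every period. On the other hand, our jobs may have many zero-cost starts. The construction therefore does not give the separate result of Spieksma and Crama (1992), in which each job has at most three.

## 3. SEL with few idle periods

Let $c=T-np$ denote the number of idle periods. Crama and Spieksma (1996, Theorem 2.2) solve SEL by means of $\binom{n+c}{c}$ assignment problems, and hence in time $T^{c+O(1)}$. We now show that, under the Exponential Time Hypothesis (ETH), this exponent cannot be made sublinear in $c$.

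We use two facts about deciding whether a graph with $r$ vertices has a dominating set of size at most $k$. This problem is W[2]-hard with parameter $k$ (Downey and Fellows, 1995). Moreover, unless ETH fails, it cannot be solved in time $f(k)\,r^{o(k)}$ for any computable function $f$ (Chen et al., 2006).

**Theorem 3.1.** *Fix $p\ge2$. Deciding whether an instance of SEL with 0–1 costs has a schedule of cost $0$ is W[2]-hard with parameter $c=T-np$. Unless ETH fails, it cannot be done in time $f(c)\,T^{o(c)}$ for any computable function $f$.*

**Proof.** Use the construction of Theorem 2.1 with blocks of $p(m+1)$ periods, and with position $pj$ in place of position $2j$. Every zero-cost start still keeps the job within one block. A block holds at most $m+1$ jobs, and it holds $m+1$ only if they start in positions $1,p+1,\dots,mp+1$. None of these is a multiple of $p$, so a schedule of cost $0$ yields a hitting set of size at most $k$ as before. For the converse, reserve positions $p,2p,\dots,mp$ in the blocks of $H$ and positions $1,p+1,\dots,mp+1$ in the others.

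Now let $S_1,\dots,S_r$ be the closed neighbourhoods of the vertices of a graph on $\{1,\dots,r\}$. The hitting sets are exactly the dominating sets, and the resulting instance of SEL has

$$T=pr(r+1),\qquad c=pk.$$

This is a polynomial-time reduction in which $c$ depends only on $k$, which proves W[2]-hardness. An algorithm with running time $f(c)\,T^{o(c)}$ would solve the dominating set problem in time $g(k)\,r^{o(k)}$ for a computable function $g$, which proves the second statement. □
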